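# Learning Forbidden Subtrees with Partially Ordered Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of learning the most general grammar that covers a positive sample when positions may share properties. Chandlee et al. (2019) prove that a bottom-up search finds this grammar, but the search can take exponential time even when sample and grammar are small. We give a learner with the same guarantees for ordered forests of height $h$, modeled with immediate dominance and sibling precedence. It runs in time $N^{O((h+\log N)\log N)}$, where $N$ is the combined size of the input, its distinct $k$-node windows, and the grammar. The alphabet, the features, the branching and the constraint size $k$ are all unbounded. We also prove that, under the Exponential Time Hypothesis, the exponent must grow at least linearly with $h$, and polylogarithmic height is the threshold for quasi-polynomial learning.

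## 1 Introduction

Many formal languages of strings and trees are defined by forbidding finitely many substructures. When symbols are decomposed into features, these substructures are partially ordered by generality. Chandlee et al. (2019) showed that climbing this order from the bottom yields the most general constraints consistent with positive data. Their method has since been extended to positive grammars (Payne, 2024) and applied to autosegmental representations (Li, 2025). However, it visits every substructure that the data attest, and its authors left open when it is efficient.

In data mining such a grammar is called a negative border (Mannila and Toivonen, 1997), and computing it is called dualization. Algorithms quasi-polynomial in input and output are known for sets (Fredman and Khachiyan, 1996), rigid sequences (Nourine and Petit, 2012) and distributive lattices (Elbassioni, 2022). There are efficient algorithms for the minimal absent subsequences of one string (Kosche et al., 2021) and the minimal words absent from the paths of a tree (Fici and Gawrychowski, 2019). Komoto et al. (2026) study bounded height for the different problem of listing maximal frequent trees. Subtrees do not form a lattice, and one pattern can sit in a tree in exponentially many ways. We know of no earlier quasi-polynomial bound for minimal forbidden subtrees of unbounded size.

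This paper gives such a bound for polylogarithmic height (Theorem 1) and shows that the restriction on height is necessary (Theorem 2). Shallow, widely branching trees are the usual representation of prosodic structure. Our learner does not traverse the partial order. It infers a weighted automaton for the attested structures and extracts the constraints from it.

Section 2 fixes the automata and the model. Section 3 describes subfactors and their encodings. Section 4 proves two entailments, which Section 5 turns into search procedures. Section 6 states the learning problem and Section 7 solves it. Section 8 proves the lower bounds, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Elements of Automata Theory

Logarithms are binary, and NFA means nondeterministic finite automaton. Our *transducers* are nondeterministic. Each transition reads one symbol and writes a possibly empty string, and $T(x)$ is the set of outputs of accepting runs on $x$. The size of a machine is the length of its description.

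A *parity automaton* $H$ of dimension $R$ over an alphabet $\Delta$ is a multiplicity automaton over $\mathbb F_2$. It has a row vector $\alpha$, a column vector $\beta$, and an $R\times R$ matrix $\mu(x)$ for each $x\in\Delta$. It computes $H(x)=\alpha\mu(x)\beta$, where $\mu$ is extended multiplicatively to strings. The complement $1+H$ needs one more dimension.

The *rank* of $f:\Delta^*\to\mathbb F_2$ is the rank of its Hankel matrix $(f(xy))_{x,y}$. We use two published results.

**Fact 1** (Aho et al., 1983). *If the ones of a finite 0/1 matrix are covered by $s\ge2$ all-one rectangles, and its zeros by $s$ all-zero rectangles, then the matrix can be partitioned into $s^{O(\log s)}$ constant rectangles.*

**Fact 2** (Beimel et al., 2000). *A deterministic algorithm learns any $f$ of rank $r\geq1$ from membership and equivalence queries. Its hypotheses are parity automata of dimension $O(r)$. Its time is polynomial in $|\Delta|$, $r$ and the length of the longest counterexample.*

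**Proposition 1.** *If a language and its complement have NFAs with at most $s\ge2$ states, its characteristic function has rank $s^{O(\log s)}$.*

*Proof.* The Hankel matrix has finitely many distinct rows and columns. Each state of either NFA gives a constant rectangle: the strings reaching it times the strings accepted from it. These rectangles cover the matrix. By Fact 1 it is a sum of $s^{O(\log s)}$ matrices of rank one. ∎

The next proposition is an instance of the basis method of Tzeng (1992).

**Proposition 2.** *Let $X$ be an NFA, $T_1,\dots,T_t$ transducers of size at most $s\ge 2$, and $H_1,\dots,H_t$ parity automata of dimension at most $R$. In time polynomial in $|\Delta|$, the size of $X$ and $(sR)^t$, one can find $x\in L(X)$ and $y_i\in T_i(x)$ with all $H_i(y_i)=1$, or determine that none exist.*

*Proof.* Form the product of $X$ and the transducers. Label a transition that writes $(v_1,\dots,v_t)$ with $\bigotimes_i\mu_i(v_i)$. The vector of a path from an initial state is $\bigotimes_i\alpha_i$ times the product of its labels.

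Starting from the empty paths, extend each stored path by each transition. Store a path only if its vector is linearly independent of those already stored at its endpoint. At most $R^t$ paths are stored per state. By induction on length, the vector of every path lies in the span of those stored at its endpoint.

For an accepting path, multiplying its vector by $\bigotimes_i\beta_i$ gives $\prod_iH_i(y_i)$. By linearity, this is nonzero for some accepting path iff it is nonzero for a stored one. ∎

### 2.2 Unconventional Forest Models

Let $F$ be a finite set of *features*. We identify each symbol with its features, so the alphabet is an explicitly listed, nonempty set $\Sigma\subseteq2^F$. A *bundle* is a subset of a symbol. Incompatible features therefore never share a bundle.

A *forest* is a sequence of ordered trees. Its roots have depth 1 and count as children of a *virtual root* of depth 0. Its height is the largest depth of a node. Let $\Omega_h$ be the set of $\Sigma$-labeled forests of height at most $h\ge1$.

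The model of a forest has a unary relation for each feature, the immediate dominance relation, and general precedence among siblings. The virtual root is not in the domain. For $h=1$ this is the precedence model of strings. For $h=3$ it can represent a word as a sequence of feet, which dominate syllables, which dominate segments.

## 3 Subfactors, Codes and Edits

A *subfactor* of a structure is obtained, up to isomorphism, by restricting it to a connected set of nodes and omitting some features. This is the notion in the diagrams of Chandlee et al. and in their count of $k$-subfactors. Their Definition 4, read literally, would also admit non-injective maps and omitted order pairs, which we do not.

A *pattern* is a forest of height at most $h$ labeled with bundles. A node is *blank* if its bundle is empty. We write $|p|$ for the number of nodes of $p$, and $\|S\|=\sum_{p\in S}(1+|p|)$. A *sibling forest* of $q$ consists of all children of one node, possibly the virtual root, with their subtrees.

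**Definition 1.** For forests labeled with feature sets, $p\le q$ if $p$ is obtained from $q$ by repeatedly deleting a leaf or erasing a feature. We write $p\sqsubseteq q$ if $p\le f$ for some sibling forest $f$ of $q$.

In a connected set of nodes, those whose parents lie outside the set are siblings. Hence $\sqsubseteq$ is the subfactor order, and the subfactors of members of $\Omega_h$ are exactly the patterns.

Unless stated otherwise, "below", "minimal" and similar terms refer to $\le$. We write ${\downarrow}B$ for the set of patterns below a member of $B$. If $U$ is downward closed, $\partial U$ is the set of minimal patterns outside $U$. If members of $U$ have at most $K$ nodes, then members of $\partial U$ have at most $K+1$.

When $p\le q$, the *greedy embedding* sends virtual root to virtual root. Having sent $z$ to $y$, it treats the children of $z$ from left to right. Each goes to the first child of $y$ that follows the previous image and whose subtree is above its own. By the usual exchange argument for subsequences, an initial segment of the children of $z$ lands within an initial segment of the children of $y$ iff the first forest is below the second. Both orders can thus be tested in polynomial time.

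**Definition 2** (Transcripts and codes). The *transcript* of a pattern lists the *moves* of its depth-first traversal. A move is a set of *attributes* from $F\cup\{\bullet\}$. Opening a node with bundle $S$ is the move $S\cup\{\bullet\}$, and closing a node is the move $\emptyset$. The last move closes the virtual root.

A *code* of the pattern is a string over $\Delta=\Sigma\sqcup\{\mathtt0,\mathtt1,\rangle\}$. It writes each closing move as $\rangle$, and each opening move as some symbol $\sigma\supseteq S$ followed by the $|F|$ bits of $S$.

An *edit* at position $j$ of the transcript does one of the following:

- it deletes the subtree of the node opened by move $j$;
- it erases a specified feature at that node, or adds one;
- it inserts a blank leaf just before move $j$.

**Proposition 3.** *The following can be built in time polynomial in $h$, $|F|$, $|\Sigma|$ and the displayed parameters.*

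1. *A deterministic automaton for all codes, and one for the codes of patterns with at most $K$ nodes.*
2. *A transducer $T_{\le}$ mapping each code of $q$ to all codes of all $p\le q$.*
3. *For a pattern $p$, NFAs for the codes of the patterns above $p$ and of those below $p$.*
4. *For an edit $e$ at position $j$, a transducer that accepts a code of $q$ iff $e(q)$ is a pattern, and writes a code of $e(q)$.*

*Proof.* For (1), store the depth, the current symbol, the bit index and, if needed, a node count. For (2), also guess an output symbol for each retained node, turn some ones into zeros, and check that the remaining ones belong to that symbol. To skip a subtree, store the depth at which skipping began. For (3), take the inverse image and the image under $T_\le$ of one code of $p$. For (4), count moves up to $j$ and use the same devices. ∎

## 4 Predictions and Entailments

We now use one pattern to predict the next move of another. A wrong prediction will entail that an embedding between the two has room to spare.

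Let $u$ be a proper prefix of a transcript. Let $y_0,\dots,y_d$ be the nodes open after $u$, where $y_0$ is the virtual root. Let $f_i$ be the forest of children of $y_i$ already closed in $u$.

**Definition 3** (Predictions). Given a pattern $p$, let $z_0$ be its virtual root. For $0\le i\le d$, let $z_{i+1}$ be the child of $z_i$ that immediately follows

- the longest initial segment of its children that is below $f_i$, for the *lower prediction*;
- the shortest initial segment of its children that is above $f_i$, for the *upper prediction*.

If all these nodes exist, $p$ predicts the move that opens $z_{d+1}$. Otherwise it predicts $\emptyset$.

A *mark* is a pair $(j,\varphi)$ of a position and an attribute. A prediction *errs on $q$ at $(j,\varphi)$* if the move predicted from the first $j-1$ moves of $q$ differs on $\varphi$ from move $j$ of $q$.

Fix $q$ and a mark $(j,\varphi)$ such that move $j$ is not the last. Use the notation above for the first $j-1$ moves. If move $j$ opens a node, call that node $y_{d+1}$.

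The *reducing edit* of the mark erases $\varphi$ at $y_{d+1}$ if $\varphi$ is a feature belonging to move $j$. Otherwise it deletes the subtree of the node that move $j$ opens or closes.

The *extending edits* of the mark are the $d+1$ insertions of a blank child of $y_i$ directly after $f_i$, for $0\le i\le d$. If move $j$ is an opening move without $\varphi$, adding $\varphi$ at $y_{d+1}$ is a further extending edit.

All these edits depend only on the mark, the first $j-1$ moves, and whether move $j$ contains $\bullet$ and $\varphi$.

**Proposition 4.** *If $a\le q$ and the lower prediction of $a$ errs on $q$ at the mark, then $a\le e(q)$ for the reducing edit $e$.*

*Proof.* Consider the greedy embedding of $a$ in $q$. By induction, if $y_i$ is in the image then it is the image of $z_i$. Indeed, the children of $z_i$ sent into $f_i$ form exactly the longest initial segment below $f_i$. Also, if a node is outside the image, so is its subtree.

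Suppose move $j$ closes $y_d$. The prediction is then an opening move, so $z_{d+1}$ exists and the children of $z_d$ do not fit into $f_d$. Hence $y_d$ is outside the image and its subtree can be deleted.

Suppose move $j$ opens $y_{d+1}$. If this node is outside the image, either kind of reducing edit preserves the embedding. Otherwise it is the image of $z_{d+1}$, and the prediction is an opening move contained in move $j$. Then $\varphi$ is a feature of $y_{d+1}$ that $z_{d+1}$ lacks, and it can be erased. ∎

**Proposition 5.** *If $q\le b$ and the upper prediction of $b$ errs on $q$ at the mark, then $e(q)\le b$ for some extending edit $e$.*

*Proof.* Assume that none of the $d+1$ insertions gives a forest below $b$. Consider the greedy embedding of $q$ in $b$.

Suppose it sends $y_i$ to $z_i$, where $i\le d$. Then it uses up exactly the shortest initial segment above $f_i$ to place $f_i$. If $z_{i+1}$ exists, it must be the image of the next child of $y_i$, since otherwise it could receive the inserted leaf. Conversely, if $y_i$ has a next child, $z_{i+1}$ must exist.

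By induction, $y_i$ goes to $z_i$ for all $i\le d$. Moreover, $z_{d+1}$ exists iff move $j$ is an opening move, and then it is the image of $y_{d+1}$. So the only possible error is a feature $\varphi$ of $z_{d+1}$ that $y_{d+1}$ lacks. Adding it preserves the embedding. ∎

### 4.1 Example: A Distant Error

Let $q$ be a path whose leaf has the feature $\varphi$. Let $b$ split into two paths of that same height, of which only the right one ends in $\varphi$. All other nodes are blank. The upper prediction of $b$ follows the left branch and first errs at the bottom. Yet a leaf can be inserted in $q$ only at the depth where $b$ splits. This is why Proposition 5 needs an edit for every depth.

## 5 Sketches and Extremal Patterns

Any pattern can be separated from a set of predictors by logarithmically many marks. The idea is halving by majority vote, as used in query learning (Hegedüs, 1995) and Boolean dualization (Boros and Makino, 2009). Voting on the next move also resembles the majority alignment of Batu et al. (2004).

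Fix a finite set $C$ of patterns and one kind of prediction. The *sketch* of a pattern $w$ consists of a prefix $u$ of its transcript and a list of marks. For each mark $(j,\varphi)$ it also states whether move $j$ of $w$ contains $\bullet$ and $\varphi$.

To construct it, start with $u$ empty and every member of $C$ surviving. Repeat the following while there are survivors and $u$ is not the whole transcript.

1. Let $j=|u|+1$ and let $c$ be move $j$ of $w$. Let $m$ be the set of attributes predicted from $u$ by more than half of the survivors.
2. If $m=c$, append $c$ to $u$ and begin the next round.
3. Otherwise let $\tau=\emptyset$ if $c=\emptyset$. If $c\ne\emptyset$, choose $\tau=\sigma\cup\{\bullet\}\supseteq c$ with $\sigma\in\Sigma$.
4. If $m\cap\tau=c$, choose $\varphi\in m\setminus c$. Otherwise choose $\varphi$ in the symmetric difference of $m\cap\tau$ and $c$.
5. Record the mark $(j,\varphi)$ and remove the survivors that err there. If $m\cap\tau=c$, append $c$ to $u$.

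The sketch is *complete* if $u$ is the whole transcript. A pattern *fits* it if its transcript begins with $u$ and has the stated values at the marks.

Throughout this section, $s\ge2$ bounds $h$, $|F|$, $|\Sigma|$, $K$ and the size $\|\cdot\|$ of each explicitly given set of patterns.

**Proposition 6.** *A sketch has at most $1+\log s$ marks. In time $s^{O(\log s)}$ one can compute a list containing a sketch of every pattern with at most $K+1$ nodes. Moreover, an incomplete sketch has these properties.*

1. *If $q$ fits it, every member of $C$ errs on $q$ at one of the marks.*
2. *No mark is at the last move of a fitting pattern, and all fitting patterns have the same edits at each mark.*
3. *If $(|u|+1,\varphi)$ is a mark and $c$ is that move of $w$, then $c$ and $c\cup\{\varphi\}$ are both opening moves whose features form a bundle.*

*Proof.* In both cases of step 4, $m$ and $c$ differ on $\varphi$. So each mark removes at least half of the survivors.

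In an incomplete sketch no survivor remains. A fitting pattern agrees with $w$ on everything that determines the errors at the marks, which gives (1). A mark at $|u|+1$ was made in a round with $m\cap\tau\ne c$. In such a round $c\neq\emptyset$ and $c\cup\{\varphi\}\subseteq\tau$, which gives (3). Property (2) follows from (3) and the definition of the edits.

For each mark, record $j$, $\varphi$, $\tau$ and whether step 5 appended a move. The construction can be replayed from these records without $w$. The appended move is $m$ or $m\cap\tau$, and the value of $\varphi$ in $c$ is opposite to its value in $m$. There are $s^{O(\log s)}$ sequences of records. Replay each for at most $2K+3$ moves, discarding malformed results. ∎

The list may contain spurious sketches. They do no harm, because every answer found below can be checked directly.

A parity automaton *represents* $U$ if it has value 1 exactly on the codes of members of $U$. In the next two propositions, $U$ is downward closed, its members have at most $K$ nodes, and we are given $H$ of dimension $R$ representing it.

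**Proposition 7.** *Given $A\subseteq\partial U$, one can find a member of $\partial U\setminus A$, or determine that there is none, in time $(sR)^{O(\log s)}$.*

*Proof.* It suffices to find a pattern $q\notin U$ that is above no member of $A$. We then delete leaves and erase features for as long as the pattern stays outside $U$.

List the sketches for $C=A$ with lower predictions. Test the complete ones directly. For each incomplete one, search for $q$ such that

$$q\text{ fits the sketch},\qquad q\notin U,\qquad e(q)\in U\text{ for the reducing edit }e\text{ of every mark}.$$

Fitting is checked by an automaton of polynomial size. The other conditions use $O(\log s)$ transducers and copies of $H$ or $1+H$. Proposition 2 gives the time bound.

Suppose $w\in\partial U\setminus A$. If its sketch is complete, the direct test succeeds. Otherwise $w$ meets the displayed conditions for its own sketch, by minimality, so that search returns some $q$. If $a\le q$ for some $a\in A$, then Propositions 6 and 4 give $a\le e(q)\in U$ for one of the edits. This contradicts $a\notin U$. So $q$ is as required. ∎

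**Proposition 8.** *Given $\partial U$ and $B\subseteq U$, one can find a member of $U\setminus{\downarrow}B$, or determine that there is none, in time $s^{O(h\log s)}R^{O(1)}$.*

*Proof.* List the sketches for $C=B$ with upper predictions, and test the complete ones directly.

For an incomplete sketch, call an extending edit *void* if it inserts a leaf at depth $h+1$, or if it adds a feature at a position $j\le|u|$ and the resulting label is not a bundle. This can be decided from the sketch. A void edit never turns a fitting pattern into a pattern. Search for $q$ such that

$$q\text{ fits the sketch},\qquad q\in U,\qquad e(q)\text{ is a pattern outside }U\text{ for every non-void extending edit }e.$$

A pattern is outside $U$ iff it is above a member of $\partial U$. By Proposition 3, each of the $O(h\log s)$ conditions on edits is therefore checked by an NFA of size $s^{O(1)}$. Intersect these NFAs with the automaton for fitting, and apply Proposition 2 with a single copy of $H$. This gives the time bound.

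Suppose $U\ne{\downarrow}B$. Since $U$ is finite, some maximal $w\in U$ is outside ${\downarrow}B$. If its sketch is complete, we are done. Otherwise, by Proposition 6(3), each non-void edit turns $w$ into a strictly larger pattern, which lies outside $U$. So the search for this sketch returns some $q$.

If $q\le b\in B$, Propositions 6 and 5 give $e(q)\le b$ for an extending edit $e$. Then $e(q)$ is a pattern, so $e$ is not void. Also $e(q)\in U$, contrary to the choice of $q$. Hence $q\in U\setminus{\downarrow}B$. ∎

## 6 The Learning Problem

A *grammar* $G'$ is a set of patterns with at most $k$ nodes. Its language $L(G')$ consists of the forests in $\Omega_h$ with no subfactor in $G'$. The following criteria are those of Chandlee et al. (2019, Definition 9), except that no parameter is now fixed in advance.

**Definition 4** (The Learning Problem). Given $F$, $\Sigma$, $h$, $k\ge1$ and a finite nonempty sample $D\subseteq\Omega_h$, return a grammar $G'$ such that

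1. $D\subseteq L(G')$;
2. $L(G')\subseteq L(G'')$ for every grammar $G''$ satisfying (1);
3. every member of every grammar satisfying (1) and (2) has a subfactor in $G'$.

Call a pattern *attested* if it is a subfactor of a member of $D$. Let $G$ be the set of $\sqsubseteq$-minimal unattested patterns with at most $k$ nodes.

**Proposition 9.** *$G$ is a solution, and every solution contains it.*

*Proof.* A grammar satisfies (1) iff all its members are unattested. Each member of such a grammar has a subfactor in $G$, so $G$ satisfies all three criteria. If $G'$ is another solution, each $g\in G$ has a subfactor in $G'$ by (3). That subfactor is unattested, so it equals $g$. ∎

A *window* is obtained from a sibling forest $f$ of a datum by deleting leaves until $\min(k,|f|)$ nodes remain, keeping all features. Let $W$ be the set of distinct windows. It is the analogue of the list of factors stored by a string extension learner (Heinz, 2010). If $k$ is at least the size of every datum, so that it places no limit on the windows, then $W$ is just the set of sibling forests of $D$.

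We measure running time by

$$N=(\text{length of the input})+h+\|W\|+\|G\|.$$

Let $\Lambda={\downarrow}W$.

**Proposition 10.** *$\Lambda$ is the set of attested patterns with at most $k$ nodes. The set $W$ can be computed in time $N^{O(1)}$, and $\|\partial\Lambda\|=N^{O(1)}$. Among the members of $\partial\Lambda$ with at most $k$ nodes, the $\sqsubseteq$-minimal ones form $G$.*

*Proof.* If $p\le f$ and $|p|\le k$, the image of $p$ is closed under parents. It can be enlarged to such a set of size $\min(k,|f|)$. This proves the first claim.

The transcripts of windows are accepted by an acyclic NFA of polynomial size, which guesses $f$, skips subtrees and counts nodes. Depth-first search over the prefixes that can still be accepted lists them in polynomial time per transcript.

Let $p\in\partial\Lambda$. If $|p|\le k$, some $g\in G$ lies below the children of a node of $p$ of depth $d<h$, possibly the virtual root. Hanging $g$ under a blank path of $d$ nodes gives an unattested pattern below $p$, which must equal $p$. There are at most $h|G|$ such patterns.

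If $|p|>k$, minimality forces $p$ to be blank and to consist of the shape of a $k$-node window plus one leaf. Each such window allows at most $2k+1\le 2N+1$ insertions. All members of $\partial\Lambda$ have at most $N$ nodes, so the size bound follows.

Finally, $p\le q$ implies $p\sqsubseteq q$, so $G\subseteq\partial\Lambda$. Every member of $\partial\Lambda$ with at most $k$ nodes has a subfactor in $G$. This gives the last claim. ∎

**Remark 1.** Two features of our bound are already forced at $h=1$.

First, $W$ must be counted. For singleton symbols, deciding whether $G\ne\emptyset$ is the shortest common nonsubsequence problem, which is NP-complete (Middendorf, 1993). A quasi-polynomial bound without $\|W\|$ would put NP in quasi-polynomial time.

Second, a polynomial in $N$ is unlikely. Given a hypergraph on $F$, let $\Sigma$ consist of $F$ and the complements of the edges. Let $D$ list those complements, and let $k=1$. Then $G$ lists the minimal transversals. Under the Exponential Time Hypothesis these cannot be listed in output-polynomial time (Kobayashi et al., 2026).

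## 7 An Automaton-Guided Learning Algorithm

Let $f_\Lambda$ have value 1 exactly on the codes of members of $\Lambda$, and let $K$ be the largest size of a window. The learner computes $W$ and runs the algorithm of Fact 2 on $f_\Lambda$. No teacher is involved. It answers membership queries by comparison with $W$, and it treats each hypothesis $H$ as follows.

**Algorithm 1** (Testing a hypothesis).

1. Search for $x$ with $H(x)=1$ that is not a code of a pattern with at most $K$ nodes. Search also for $x$ with $f_\Lambda(x)=1$ and $H(x)=0$. If either is found, return it as a counterexample.
2. Search for $x$ and $y\in T_\le(x)$ with $H(x)=1$ and $H(y)=0$. If they are found, return $y$ when $f_\Lambda(x)=1$, and $x$ otherwise.
3. Now $H$ represents a set $U$. Starting from $A=\emptyset$, repeatedly use Proposition 7 to find $p\in\partial U\setminus A$. If deleting one leaf or erasing one feature of $p$ gives a pattern outside $\Lambda$, return a code of that pattern. Otherwise add $p$ to $A$.
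4. Once $A=\partial U$, apply Proposition 8 with $B=W$. If it finds a pattern, return a code of it.
5. Otherwise halt the learner. Among the members of $A$ with at most $k$ nodes, output the $\sqsubseteq$-minimal ones.

**Theorem 1.** *For every $F$, $\Sigma$, $h$, $k$ and $D$, this deterministic learner returns $G$, the smallest grammar satisfying Definition 4, in time*

$$N^{O((h+\log N)\log N)}.$$

*Proof.* We first check that every returned string is a counterexample. This is immediate in step 1. In step 2, if $f_\Lambda(x)=1$ then $f_\Lambda(y)=1$, because $\Lambda$ is downward closed.

Suppose both steps find nothing. Since $T_\le$ relates any two codes of one pattern, $H$ represents a set $U$. This set is downward closed, contains $\Lambda$, and has no member with more than $K$ nodes. So Propositions 7 and 8 apply. Any pattern returned in step 3 or 4 lies in $U\setminus\Lambda$.

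If step 5 is reached, then $U=\Lambda$ and $A=\partial\Lambda$, so the output is $G$ by Proposition 10. A correct hypothesis has no counterexample and therefore reaches step 5.

We next bound the rank of $f_\Lambda$. It has value 1 on the codes of patterns below members of $W$. It has value 0 on non-codes and on the codes of patterns above members of $\partial\Lambda$. By Propositions 3 and 10, both sets have NFAs of size $N^{O(1)}$. The learner does not know the second NFA, but its existence suffices. By Proposition 1 and Fact 2, every hypothesis has dimension at most $R=N^{O(\log N)}$.

It remains to bound the cost of one test. Steps 1 and 2 take time $(NR)^{O(1)}$ by Proposition 2. A pattern added to $A$ is outside $U$, hence outside $\Lambda$, and all its one-step reductions are in $\Lambda$. Thus $A\subseteq\partial\Lambda$ at all times, even when $H$ is wrong. Consequently Proposition 7 is called $N^{O(1)}$ times, and Propositions 7 and 8 both apply with $s=N^{O(1)}$.

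Step 3 therefore costs $N^{O(\log^2N)}$ and step 4 costs $N^{O(h\log N)}$. These bounds also limit the length of each counterexample. By Fact 2 the total time is polynomial in them. ∎

For comparison, let $\Sigma$ have one symbol with one feature, and let $h=2$. Let the only datum consist of $n$ roots with $n$ children each, and let $k=n^2+n$. Then $G$ has a single member, a row of $n+1$ blank nodes, and $N$ is polynomial in $n$. The bottom-up learner visits every attested pattern, and there are more than $n^n$ of them. Theorem 1 gives time $2^{O(\log^3n)}$.

## 8 The Role of Height

We now show that the dependence on $h$ belongs to the problem. Fix $F=\{0,1\}$ and the three symbols $\{0\}$, $\{1\}$ and $*=\{0,1\}$.

Let $\psi$ be a CNF formula with $m$ clauses, each having at most three literals on distinct variables. Its variables are $1,\dots,n$, where $n\ge3$, and some of them may be unused. Given $g\ge1$, divide the clauses into $J=\lceil m/g\rceil$ groups of at most $g$ each. Put $h=J+1$ and $k=2nh$.

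A *path* is a tree with one leaf. A *fork* is a tree with two leaves, and it *splits* at the depth of its node with two children. We use these trees:

- $P_v$, for $v\in\{0,1\}$, is the path of height $h$ with leaf $\{v\}$ and all other labels $*$.
- $Y_j$, for $1\le j\le J$, is the fork that splits at depth $j$, has leaves $\{0\}$ and $\{1\}$ at depth $h$, and has all other labels $*$.
- $Y_j^*$ is $Y_j$ with all labels $*$.

Note that $P_0,P_1\le Y_j$.

For each $j$, the sample $D$ contains the forest of $n-1$ copies of $Y_j^*$. For each clause $C$ in group $j$, it also contains a forest $b_C$ of $n$ trees. The $i$th tree is $P_v$ if variable $i$ occurs in $C$ and the value $v$ falsifies its literal. It is $Y_j$ if the variable does not occur in $C$.

No node of a datum has three children. Hence a pattern with $n$ trees is attested iff it lies below some $b_C$, tree by tree. In particular, for an assignment $\alpha$, the forest $w_\alpha=P_{\alpha_1}\cdots P_{\alpha_n}$ is attested iff $\alpha$ falsifies $\psi$.

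**Proposition 11.** *If $\psi$ is unsatisfiable, then $N\le(nm)^{O(1)}64^g$.*

*Proof.* The windows are the sibling forests of $D$, and members of $G$ have at most $k$ nodes. So it suffices to count $G$. Let $p\in G$. Every unattested pattern below $p$ equals $p$.

The following blank patterns are unattested:

- a row of $n+1$ nodes;
- a tree with three leaves;
- a pair of forks that split at different depths.

For the last, each tree of a datum splits at most once, so the forks must go to different trees at the top level. All forks within a datum split at the same depth. There are $h^{O(1)}$ patterns in this list, so we may assume that $p$ is above none of them.

Then $p$ consists of at most $n$ paths and forks, and its forks split at one depth. With fewer than $n$ trees it would lie below $n-1$ copies of some $Y_j^*$. So it has exactly $n$ trees.

Every node of $b_C$ at depth less than $h$ is labeled $*$. By minimality, $p$ therefore has features only at depth $h$. This leaves $h^{O(1)}$ possibilities for each of its trees. Write $p|I$ for the result of replacing each tree whose index is outside $I$ by one blank node. There are three cases.

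*Case 1: $p$ has no fork.* If each tree were below $P_0$ or $P_1$, then $p$ would be below some $w_\alpha$, which is attested because $\psi$ is unsatisfiable. So some tree $i$ has the label $*$ at depth $h$. Then $p|\{i\}$ is unattested and equals $p$. There are polynomially many such patterns.

*Case 2: tree $i_0$ splits at depth $j$, and some tree $i$ is not below $Y_j$.* Tree $i_0$ excludes every clause outside group $j$. Tree $i$ excludes every clause in group $j$, since all trees of those forests are below $Y_j$. Thus $p=p|\{i_0,i\}$, and again there are polynomially many possibilities.

*Case 3: tree $i_0$ splits at depth $j$, and all trees are below $Y_j$.* Form $p'\le p$ as follows. Replace each fork by the smallest blank fork that splits at depth $j$. Replace each entirely blank path by one blank node. The remaining trees are paths of height $h$, blank except for a leaf $\{0\}$ or $\{1\}$. So each tree of $p'$ has one of four forms. The replacements do not change which of $P_0$, $P_1$ and $Y_j$ a tree lies below.

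Let $I$ consist of $i_0$ and the variables occurring in group $j$. If $p'|I\le b_C$, then the fork forces $C$ into group $j$. All trees of $b_C$ outside $I$ are then $Y_j$, so $p\le b_C$, a contradiction. Hence $p=p'|I$. This leaves at most $Jn4^{3g}$ possibilities. ∎

We use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma (Impagliazzo et al., 2001). For some $\varepsilon>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\varepsilon m})$.

**Theorem 2.** *The following hold for two features and three symbols, even for learners required to meet only criteria (1) and (2) of Definition 4.*

1. *For unbounded $h$, no learner runs in time polynomial in $N$ unless P = NP. None runs in time quasi-polynomial in $N$ unless NP has quasi-polynomial algorithms.*
2. *Under ETH, there is $\delta>0$ such that no learner runs in time $O(N^{\delta h+\log^cN})$, for any constant $c$.*
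3. *Suppose $t(x)/\log^cx\to\infty$ for every $c$. Under ETH, no learner runs in time quasi-polynomial in $N$ on the inputs with $h\le t(\|D\|)$.*

*Proof.* We use a clocking argument in the manner of Lawler et al. (1980). Let $N_0$ be the bound of Proposition 11. Run the learner for the time it is allowed when $N=N_0$. If it does not halt, $\psi$ is satisfiable.

Suppose it returns $G'$. Criteria (1) and (2) give $L(G')=L(G)$. Since $|w_\alpha|\le k$, the forest $w_\alpha$ is in this language iff it is attested. Hence $\psi$ is satisfiable iff some member of $G'$ is a subfactor of some $w_\alpha$. This is easy to test. Such a pattern either has at most $n$ trees, each below $P_0$ or $P_1$, or is a subfactor of $P_0$ or $P_1$. So satisfiability is decided with polynomial overhead.

For (1), take $g=1$, so that $N_0$ is polynomial.

For (2), take $n\le3m$ and $g=\lceil\log m\rceil$, with $m\geq 2$. Then $N_0=m^{O(1)}$ and $h\le m/\log m+2$. The total time is $2^{O(\delta m)+o(m)}$, with an absolute constant in the first term. This contradicts ETH for small $\delta$.

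For (3), suppose the time is $2^{O(\log^cN)}$ for an integer $c\ge1$. Take $g=1$ and, for large $m$, add unused variables until $n=2^{\lceil m^{1/(2c)}\rceil}$. Since $\|D\|\ge n$, eventually $t(\|D\|)\ge\log^{4c}n\ge m^2\ge h$, so the input is admissible. But $\log N_0=O(m^{1/(2c)})$, so satisfiability is decided in time $2^{O(\sqrt m)}$. ∎

## 9 Conclusion

We have shown that the most general grammar of forbidden subtrees can be learned from positive data without visiting the attested subfactors one by one. The learner meets all three criteria of Chandlee et al. (2019), and it runs in quasi-polynomial time whenever the height is polylogarithmic. Under ETH this range of heights is optimal, and for $h\ge\log N$ the exponent is optimal up to a factor $O(\log N)$.

Closing that factor remains open. So does the cost of learning under other tree signatures, such as those with transitive dominance or immediate sibling precedence. The correctness theorem of Chandlee et al. covers those models, while our bounds do not.
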